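\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prp}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{rmq}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tW}{\widetilde W}

\title{Estimating the purity of a quantum state by homodyne
tomography when the phases can be chosen}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many homodyne measurements are needed to estimate the purity of one
mode of light when the experimenter chooses the phases. The state is arbitrary,
except that its mean photon number is at most $N$. For a fixed accuracy and an
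ideal detector we determine the answer up to logarithmic factors. It is
$N^{3/4}$ if each phase may depend on the earlier outcomes, and $N$ if the phases
are selected in advance. Both lower bounds already hold for the test of a pure
state against a mixed one. The same rates hold with detection efficiency $\eta$
as long as $(1-\eta)N$ is bounded. The adaptive procedure rests on a consequence
of positivity: near-coincidences among outcomes at a single phase bound the share
of the purity carried by a whole interval of phases.
\end{abstract}
\textbf{AMS subject classifications:} 62G05, 62L05, 81V80.\\
\textbf{Key Words:} Adaptive design, minimax lower bound, purity, quadratic
functional, quantum homodyne tomography, sample complexity, Wigner function.

\section{Introduction}
\label{sec:1}

The state of one mode of light is given by a density matrix $\rho$, or by its
Wigner function $W_\rho$. Its purity
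$\mathcal P(\rho)=\Tr\rho^2=2\pi\int W_\rho^2$ equals one for pure states and is
smaller for mixed states. In Quantum Homodyne Tomography (QHT) one sets a phase
$\phi$ and records one draw from the marginal of $W_\rho$ in the direction $\phi$.
The statistical literature usually takes the phases to be independent and uniform,
as in Artiles \textit{et al.} (2005) \cite{AGG} and Butucea \textit{et al.} (2007)
\cite{BGA}.

M\'eziani (2006) \cite{Mez} studied the estimation of $\int W_\rho^2$ in that
model, with a U-statistic built on the differences $Y_k-Y_\ell$ of the outcomes.
The computation of its mean treats the two outcomes of a pair as if they shared
their phase.\footnote{The statistic (10) of the arXiv version of \cite{Mez} does not
involve the phases. With independent uniform phases, its law therefore depends
only on the phase-averaged state.} Independent phases never coincide, but an
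experimenter is free to repeat a phase, and to decide from the data which phases
to examine. This raises the question of the present paper. \emph{What is the best
way to choose the phases in order to tell a pure state from a mixed one, and how
many measurements does it take?}

\paragraph{}
If every single-copy measurement on a space of dimension $N$ is allowed, the
answer at fixed accuracy is $\sqrt N$, and adaptivity does not help. This is due
to Chen, Cotler, Huang and Li (2021) \cite{CCHL} and Anshu \textit{et al.} (2022)
\cite{ALL}. The dependence on the accuracy was studied by Gong \textit{et al.}
(2024) \cite{GHYZ} and Li \textit{et al.} (2026) \cite{Li}, and for relative error
by Lee and Wadhwa (2026) \cite{LW}.

Less is known for homodyne detection. Man'ko \textit{et al.} (2010) \cite{Manko}
write the purity as a functional of the marginals. Straeter \textit{et al.} (2026)
\cite{STK} estimate it for two modes with photon cutoff $N$ from
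$O(N^{14/3}/\eps^2)$ measurements at random phases. Tang \textit{et al.} (2026)
\cite{Tang} estimate overlaps from several shots at each of many shared phases, and
bound the risk under an energy constraint.

For \emph{Gaussian} states, Chen, Mele \textit{et al.} (2026) \cite{CMF} show that
non-adaptive Gaussian measurements need about $N/\eps^2$ copies to learn one mode.
Adaptivity almost removes the dependence on $N$, see Bittel \textit{et al.} (2025)
\cite{Bit} and Chen, Gong \textit{et al.} (2026) \cite{CGYZ}. These methods look for
the axes of a covariance matrix. For a general state the covariance does not reveal
which phases carry the purity, and we know of no earlier matching bounds.

\paragraph{}
We prove three results. An adaptive design estimates the purity of every state with
mean photon number at most $N$, within $\eps$, from $O(N^{3/4}\eps^{-2}\log^3N)$
ideal measurements. No adaptive design improves the exponent $3/4$. Without
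adaptivity the number of measurements is $N/\eps^2$, up to logarithms. Thus the
adaptive design is polynomially better than every scheme with random or
predetermined phases, and homodyne detection remains polynomially weaker than general
single-copy measurements.

\paragraph{}
Sections~\ref{sec:2} and~\ref{sec:3} give the model and the properties of Wigner
functions that we need. The estimators are built in Section~\ref{sec:4}. The theorems
are stated in Section~\ref{sec:5} and illustrated in Section~\ref{sec:6}.
Sections~\ref{sec:7} and~\ref{sec:8} prove the upper bounds, and Section~\ref{sec:9}
the lower bounds.

\section{Preliminaries}
\label{sec:2}

Throughout, $C$ and $c$ are positive absolute constants which may change from line to
line. The facts recalled here can be found in Leonhardt (1997) \cite{Leo}.

Let $Q,P$ be the quadratures, with $[Q,P]=i$, and let $e_\phi=(\cos\phi,\sin\phi)$.
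The Fourier transform of the Wigner function is
$\tW_\rho(w)=\Tr\rho\,e^{i(uQ+vP)}$, $w=(u,v)$. It satisfies $|\tW_\rho|\le1$ and
\begin{equation}
\label{plan}
\mathcal P(\rho)=\frac1{2\pi}\int_{\mathbb R^2}|\tW_\rho|^2
=\frac1{2\pi}\int_0^\pi\!\!\int_{\mathbb R}|t|\,|\tW_\rho(te_\phi)|^2\,dt\,d\phi .
\end{equation}
An ideal measurement at phase $\phi\in[0,\pi]$ returns a variable $X$ with
$E[e^{itX}]=\tW_\rho(te_\phi)$. Let $h_0,h_1,\dots$ be the Hermite functions. For the
pure state $\sum_k\psi_kh_k$, the density of $X$ is
$|\sum_k\psi_ke^{-ik\phi}h_k(x)|^2$. A detector of known efficiency $\eta\in(0,1]$
returns
\[
Y=\sqrt\eta\,X+\sqrt{(1-\eta)/2}\;\xi ,
\]
where $\xi$ is an independent standard Gaussian variable. We put
$\gamma=(1-\eta)/(2\eta)$.

\section{Statistical context}
\label{sec:3}

\subsection{Problem formulation}

The unknown state has mean photon number at most $N$, that is, it belongs to
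\[
\mathcal E(N)=\{\rho:\ \Tr\rho(Q^2+P^2)\le 2N+1\}.
\]
We measure $n$ independent copies at phases $\Phi_1,\dots,\Phi_n$. In an
\emph{adaptive} design, $\Phi_\ell$ is a function of the earlier observations and of
an auxiliary randomization. In a \emph{non-adaptive} design it is a function of the
randomization alone. Phases may be repeated in both cases.

Let $n_{\rm ad}(N,\eps)$ be the least $n$ for which some adaptive design and some
estimator $\widehat{\mathcal P}$ satisfy
\[
\inf_{\rho\in\mathcal E(N)}
\Pr\nolimits_\rho\bigl(|\widehat{\mathcal P}-\mathcal P(\rho)|\le\eps\bigr)\ge2/3 .
\]
Define $n_{\rm na}(N,\eps)$ in the same way with non-adaptive designs.

\subsection{Properties of Wigner functions}

\paragraph{Energy bounds.}
The first identity in \eqref{plan} extends to an isometry on Hilbert--Schmidt
operators. Up to unimodular constants, multiplying $\tW_\rho$ by $v$ or $u$
corresponds to the commutator of $\rho$ with $Q$ or $P$, and differentiating it
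corresponds to half the anticommutator. Moreover $\|Q\rho\|_2^2\le\Tr\rho Q^2$, and
likewise for $P$. So for $\rho\in\mathcal E(N)$,
\begin{equation}
\label{energy}
\frac1{2\pi}\int|w|^2|\tW_\rho|^2\le4(2N+1),\qquad
\frac1{2\pi}\int|\nabla\tW_\rho|^2\le2N+1 .
\end{equation}

\paragraph{Collisions.}
The variable $V=Y/\sqrt\eta$ is an ideal observation of the state $\sigma$ obtained
from $\rho$ by a random Gaussian displacement:
\[
\tW_\sigma(w)=\tW_\rho(w)e^{-\gamma|w|^2/2}.
\]
Let $p_\phi$ be the density of $V$ at phase $\phi$, and let $V,V'$ be two independent
observations at that phase. For $b>0$ put
\[
\Theta_b(y)=\Bigl(1-\frac{|y|}{2b}\Bigr)_+,\qquad
c(\phi,b)=E[\Theta_b(V-V')],\qquad S(\phi)=\int p_\phi^2 .
\]

\begin{lm}
\label{lm:strip}
For every state $\sigma$, every $\phi$ and every $b>0$,
\begin{equation}
\label{strip}
\frac1{2\pi}\int_{\operatorname{dist}(w,\mathbb Re_\phi)\le b}|\tW_\sigma(w)|^2dw
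\le\Pr(|V-V'|\le b)\le2c(\phi,b),
\end{equation}
\begin{equation}
\label{stri}
c(\phi,b)\le2bS(\phi),\qquad\int_0^\pi S(\phi)^2d\phi\le1 .
\end{equation}
\end{lm}

\begin{proof}
After a rotation we may take $\phi=0$. In terms of the integral kernel of $\sigma$,
$\tW_\sigma(u,v)=\int e^{iux}\sigma(x+\frac v2,x-\frac v2)\,dx$. Positivity gives
$|\sigma(x,y)|^2\le p_0(x)p_0(y)$. By the Plancherel formula,
\[
\frac1{2\pi}\int|\tW_\sigma(u,v)|^2du\le\int p_0(x+\tfrac v2)\,p_0(x-\tfrac v2)\,dx .
\]
The right side is the density of $V-V'$ at $v$, which proves \eqref{strip}. This
density is at most $S(0)$, and $\int\Theta_b=2b$, which gives the first part of
\eqref{stri}. Finally, $|\tW_\sigma|\le1$ yields
\[
S(\phi)^2=\frac2{4\pi^2}\iint_{|t'|\le|t|}|\tW_\sigma(te_\phi)|^2
|\tW_\sigma(t'e_\phi)|^2dt'dt\le\frac1{\pi^2}\int|t||\tW_\sigma(te_\phi)|^2dt ,
\]
so that $\int S^2\le2/\pi$ by \eqref{plan}.
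\end{proof}

Inequality \eqref{strip} says that an interval of phases can carry much of the purity
only if collisions are frequent at each of its phases. By \eqref{stri}, collisions
cannot be frequent at many phases. The bound on $\int S^2$ is a known Strichartz
estimate, and \eqref{plan} plays here the role of the bilinear identity of Ozawa and
Tsutsumi (1998) \cite{OT}.

\section{Estimation procedure}
\label{sec:4}

We estimate \eqref{plan} one frequency block at a time. Fix $T\ge2$ and an even
function $\omega:\mathbb R\to[0,1]$ which is nondecreasing on $[0,T]$ and vanishes
outside $[-T,T]$. Put
\[
H(y)=\frac1{2\pi}\int|t|\omega(t)e^{ity}dt,\qquad
g(\phi)=E[H(V-V')]=\frac1{2\pi}\int|t|\omega(t)|\tW_\sigma(te_\phi)|^2dt .
\]
The function $H$ is the kernel of \cite{Mez}, with a weight. Our target is
$m=\int_0^\pi g\in[0,1]$.

\subsection{The estimators}

For a kernel $K$ and $k\ge2$ observations at one phase, write
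\[
U_k[K]=\frac1{k(k-1)}\sum_{i\ne j}K(V_i-V_j).
\]
Let $M_k[K]$ be the median of $R$ independent copies of $U_k[K]$, where $R$ is the
least odd integer above $160\log T$. Put $J=\lceil2\log_2T\rceil$. Every statistic
below uses fresh observations.

\begin{defi}
\label{def:probe}
The \emph{probe} at phase $\phi$ and resolution $b$ is
$\hat c(\phi,b)=2M_k[\Theta_b]+1/T$, with $k=\lceil128\sqrt T\rceil$.
\end{defi}

The next estimator of $g(\phi)$ has a random sample size, in the manner of Rhee and
Glynn (2015) \cite{RG}. Its purpose is to produce almost no noise at the phases where
$g$ is small.

\begin{defi}
\label{def:Z}
Let $G\in[T,T^2]$ and $k\ge2$. Draw $l\in\{0,\dots,3J\}$ with probabilities
$q_l=2^{-l-1}$ for $l<3J$ and $q_{3J}=2^{-3J}$. Let $l^*$ be the first $i<3J$ such
that $M_{2^ik}[H]\ge2^{-i}G$, and $l^*=3J$ if there is none. Only the medians with
$i\le l$ are computed, which is enough to decide whether $l^*=l$. Set
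\[
Z(\phi;G,k)=q_l^{-1}\,\mathbb I(l^*=l)\,U_{2^lk}[H].
\]
We use two versions:
\[
Z^{\rm na}(\phi)=Z(\phi;T^2,256),\qquad
Z^{\rm ad}(\phi)=Z\Bigl(\phi;T,\bigl\lceil1536\,T\sqrt{\hat c(\phi,1/T)}\,\bigr\rceil\Bigr).
\]
The non-adaptive estimator of $m$ is $\hat m^{\rm na}=\pi Z^{\rm na}(\Phi)$, with
$\Phi$ uniform on $[0,\pi]$.
\end{defi}

The adaptive estimator explores the tree of dyadic subintervals of $[0,\pi]$ down to
depth $J$. It prunes at random and reweights the survivors, as in Knuth (1975)
\cite{Knu}. The pruning is guided by the probes.

\begin{defi}
\label{def:tree}
Let $\Lambda\ge1$. We visit the root, and both children of every node that is kept,
until depth $J$. On visiting $I$, draw $\phi_I$ uniformly in $I$ and compute
\[
\hat c_I=\hat c(\phi_I,T|I|),\qquad a_I=\min_{I'\supseteq I}\hat c_{I'},\qquad
s_I=\min(1,\Lambda a_I).
\]
Keep $I$ with probability $s_I/s_{I^+}$, where $I^+$ is the parent of $I$ and
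$s_{I^+}=1$ at the root. For a kept leaf $I$, let $\bar Z_I$ be the average of
$Z^{\rm ad}$ over $r_I=\lceil\Lambda a_I\rceil$ independent uniform phases in $I$. Set
\[
\hat m^{\rm ad}=\sum_{\text{kept leaves }I}\frac{|I|}{s_I}\,\bar Z_I .
\]
\end{defi}

\subsection{Variance and cost}

The \emph{cost} of a statistic is the expected number of observations that it uses.

\begin{prp}
\label{prop}
If $\sigma$ has finite mean photon number, both estimators have mean $m$, and
\begin{enumerate}
\item $\hat m^{\rm na}$ has cost at most $C\log^2T$ and variance at most $C(T^2m+1)$;
\item $\hat m^{\rm ad}$ has cost at most $C\Lambda T^{3/2}\log^2T$, and
\[
\Var(\hat m^{\rm ad})\le\frac C\Lambda
\Bigl(m\log T+T^{-2}\int_0^\pi|g'|+T^{-2}\Bigr).
\]
\end{enumerate}
\end{prp}

This is proved in Section~\ref{sec:8}.

\section{Main results}
\label{sec:5}

In the three theorems $N\ge2$, $0<\eps\le1/10$ and $0<\eta\le1$. We put
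$\Gamma=e^{160\gamma N/\eps}$, so that $\Gamma=1$ for an ideal detector.

\begin{thm}
\label{theo:1}
$\displaystyle n_{\rm ad}(N,\eps)\le C\,\Gamma\,\frac{N^{3/4}\log^3N}{\eps^2}$.
\end{thm}

\begin{thm}
\label{theo:2}
$\displaystyle n_{\rm ad}(N,\eps)\ge c\,\frac{N^{3/4}}{\eps^{7/4}\log^{9/4}(N/\eps)}$.
\end{thm}

\begin{thm}
\label{theo:3}
$\displaystyle c\,\frac N{\eps^2}\le n_{\rm na}(N,\eps)\le
C\,\Gamma\,\frac{N\log^4(N/\eps)}{\eps^2}$.
\end{thm}

Both lower bounds are proved for the easier task of testing, within $\mathcal E(N)$ and
with error probabilities at most $1/3$,
\begin{equation}
\label{test}
H_0:\ \rho\text{ is pure}\qquad\text{against}\qquad H_1:\ \mathcal P(\rho)\le1-3\eps .
\end{equation}
So for fixed $\eps$ and bounded $\gamma N$, estimation and testing both take $N^{3/4}$
observations with adaptivity and $N$ without, up to logarithmic factors.

\begin{rmq}
Some restriction on the noise is necessary. Compare the even cat state built on the
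coherent states $|\pm\sqrt N\rangle$ with their equal mixture. The purities are $1$ and
$(1+e^{-4N})/2$. Losses multiply the off-diagonal terms by $e^{-2(1-\eta)N}$, so at
every phase the two laws of $Y$ are within $Ce^{-2(1-\eta)N}$ in total variation. Hence
$n_{\rm ad}\ge ce^{2(1-\eta)N}$. On the other hand, $Y$ is an ideal observation of the
attenuated state. For the purity of that state, the upper bounds hold with $\Gamma=1$
at every efficiency.
\end{rmq}

\begin{rmq}
Theorem~\ref{theo:1} also covers the $\mathbb L_2$ distance between two states of
$\mathcal E(N)$, which \cite{Mez} proposes for goodness-of-fit tests. Indeed
$\|\rho-\rho'\|_2^2=2\mathcal P(\rho)+2\mathcal P(\rho')-4\mathcal P(\frac{\rho+\rho'}2)$,
and the mixture is sampled by tossing a coin.
\end{rmq}

\begin{rmq}
Two points remain open. As $\eps\to0$, Theorems~\ref{theo:1} and~\ref{theo:2} differ by
a factor $\eps^{-1/4}$, besides logarithms. Also, the lower bound of
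Theorem~\ref{theo:3} covers independent uniform phases, but its upper bound uses
repeated phases.
\end{rmq}

\section{Examples}
\label{sec:6}

The following two examples explain the exponents informally. The proofs do not rely on
this section. We take $\eta=1$ and drop the cutoff $\omega$.

\paragraph{Squeezed states.}
A centered Gaussian state with covariance $\operatorname{diag}(a,N)$ has
$g(\phi)=[2\pi(a\cos^2\phi+N\sin^2\phi)]^{-1}$. When $a$ is of order $1/N$, most of the
purity comes from a window of phases of width about $1/N$. If the orientation is
unknown, a non-adaptive design needs about $N$ phases to meet this window. The tree
finds it, because collisions are frequent on every dyadic interval that contains it.

\paragraph{The vacuum superposed with a random state.}
Let $f$ be a random unit vector in the span of $h_1,\dots,h_N$, and compare the
superposition of $h_0$ and $f$ with their mixture. At every phase the densities differ
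by interference fringes near the origin. These have amplitude $N^{-1/4}$ and about
$N^{1/2}$ unknown degrees of freedom. A chi-square test detects them once
$nN^{-1/2}$ exceeds $N^{1/4}$, that is, once $n$ exceeds $N^{3/4}$. The difficulty in
Theorem~\ref{theo:2} is that the other observations also depend on $f$, and could help
to predict the fringes or to select a favourable phase.

\section{Proof of the upper bounds}
\label{sec:7}

Let $T_j=2^{j+2}\sqrt{2N+1}$. Let $B_0=[0,T_0]$ and $B_j=(T_{j-1},T_j]$ for $j\ge1$. We
apply Proposition~\ref{prop} with $T=T_j$ and
$\omega(t)=e^{\gamma(t^2-T_j^2)}\mathbb I(|t|\in B_j)$. Then
\[
g_j(\phi)=\frac{e^{-\gamma T_j^2}}{2\pi}\int_{|t|\in B_j}|t|\,|\tW_\rho(te_\phi)|^2dt .
\]
By \eqref{energy}, $\frac1{2\pi}\int_{|w|>T_j}|\tW_\rho|^2\le4^{-j-1}$. Hence
$m_j\le e^{\gamma T_j^2}m_j\le4^{-j}$. By the Cauchy--Schwarz inequality and
\eqref{energy},
\[
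\int_0^\pi|g_j'|\le\frac{2T_j}{2\pi}\int_{|w|\in B_j}|\tW_\rho||\nabla\tW_\rho|
\le2T_j2^{-j}\sqrt{2N+1}\le4^{-j}T_j^2 .
\]
Let $j^*$ be the least integer with $4^{-j^*-1}\le\eps/2$. Then
$T_{j^*}^2\le80N/\eps$, so $e^{2\gamma T_j^2}\le\Gamma$ for $j\le j^*$. The sum of
independent block estimators
\[
\widehat{\mathcal P}=\sum_{j\le j^*}e^{\gamma T_j^2}\,\hat m_j
\]
has bias at most $\eps/2$.

It is enough to make its variance at most $\eps^2/24$. The error then exceeds $\eps$
with probability at most $1/6$. We stop the experiment when it has used six times our
bound on the cost, which happens with probability at most $1/6$.

\paragraph{Proof of Theorem~\ref{theo:1}.}
Take $\Lambda_j=C_1\Gamma\eps^{-2}2^{-7j/4}\log T_j$. It is at least $1$ because
$4^{-j^*}>\eps/2$. For a large absolute constant $C_1$,
\[
\Var(\widehat{\mathcal P})\le C\Gamma\sum_j\frac{4^{-j}\log T_j}{\Lambda_j}
=\frac{C\eps^2}{C_1}\sum_j2^{-j/4}\le\frac{\eps^2}{24}.
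\]
The cost is at most
\[
C\sum_j\Lambda_jT_j^{3/2}\log^2T_j\le
\frac{C\Gamma N^{3/4}}{\eps^2}\sum_{j\ge0}2^{-j/4}(j+\log N)^3
\le\frac{C\Gamma N^{3/4}\log^3N}{\eps^2}.
\]

\paragraph{Proof of the upper bound in Theorem~\ref{theo:3}.}
The phases and sample sizes used by $\hat m_j^{\rm na}$ do not depend on the data.
Since $T_j^2m_j\le CN$, one copy of $\widehat{\mathcal P}$ has variance at most
$C\Gamma N(j^*+1)$. Its cost is at most $C(j^*+1)\log^2(N/\eps)$. Averaging
$\lceil C\Gamma N(j^*+1)/\eps^2\rceil$ copies gives the result.

\section{Proof of Proposition~\ref{prop}}
\label{sec:8}

\subsection{U-statistics and probes}

\begin{lm}
\label{lm:U}
Let $K$ be a real, continuous, positive definite function. Put $h=E[K(V-V')]$ and
$\zeta^2=E[K(V-V')^2]$. If $G>0$ and $k\ge\max(2,256\zeta/G)$, then
\[
E\bigl[U_k[K]^2\bigr]\le2(h+G)^2,\qquad
\Pr\bigl(|M_k[K]-h|>(h+G)/4\bigr)\le T^{-20}.
\]
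\end{lm}

\begin{proof}
The operator $\mathsf K$ with kernel $K(x-y)$ on $\mathbb L_2(p_\phi)$ is positive, and
its Hilbert--Schmidt norm is $\zeta$. So
$\|\mathsf K1\|^2\le\zeta\langle1,\mathsf K1\rangle=\zeta h$. The variance formula for
U-statistics gives
\[
\Var U_k[K]\le\frac{4\zeta h}k+\frac{4\zeta^2}{k^2}\le\frac{(h+G)^2}{64}.
\]
This proves the first claim. It also shows that one copy deviates by more than
$(h+G)/4$ with probability at most $1/4$. By Hoeffding's inequality, the median does so
with probability at most $e^{-R/8}$.
\end{proof}

Apply the lemma to $K=\Theta_b$, $h=c(\phi,b)$ and $G=h+1/T$. Here
$\zeta\le\sqrt h\le G\sqrt T/2$, so the sample size of Definition~\ref{def:probe} is
sufficient. We get $h\le\hat c\le3h+3/(2T)$ with probability at least $1-T^{-20}$.
Since always $1/T\le\hat c\le3$,
\begin{equation}
\label{probe}
\Pr\bigl(\hat c(\phi,b)<c(\phi,b)\bigr)\le T^{-20},\qquad
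E[\hat c(\phi,b)]\le6bS(\phi)+3/T ,
\end{equation}
where we used \eqref{stri}.

The kernel $H$ is positive definite too. The total variation of $|t|\omega(t)$ is at
most $4T$, so $|H(y)|\le T^2\min(1,1/(T|y|))$. Cut the line into cells of length $1/T$,
with probabilities $\alpha_i$ under $p_\phi$. If $V-V'$ lies in a given interval of
length $1/T$, the difference of the cell indices takes at most three values. By the
Cauchy--Schwarz inequality, this event has probability at most
$3\sum\alpha_i^2\le6c(\phi,1/T)$. Summing over such intervals, we obtain for $K=H$
\begin{equation}
\label{zeta}
\zeta\le T^2\min\bigl(1,6\sqrt{c(\phi,1/T)}\bigr).
\end{equation}

\subsection{The estimators at one phase}

Write $g=g(\phi)$ and $G_i=2^{-i}G$. We may regard all the medians in
Definition~\ref{def:Z} as drawn, so that $l^*$ is independent of $l$ and of the final
U-statistic. For every $k$,
\[
E[Z]=\sum_i\Pr(l^*=i)\,g=g,\qquad
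E[Z^2]=\sum_i\frac{\Pr(l^*=i)}{q_i}E\bigl[U_{2^ik}[H]^2\bigr]\le CT^{10}.
\]
The cost is at most $\sum_iq_i(2R+1)2^ik\le Ck\log^2T$.

Suppose now that $k\ge256\zeta/G$. By Lemma~\ref{lm:U},
$E[Z^2]\le4E[2^{l^*}(g+G_{l^*})^2]$. Moreover, outside an event of probability at most
$3JT^{-20}$, we have $|M_{2^ik}[H]-g|\le(g+G_i)/4$ for all $i<3J$. These inequalities
and the definition of $l^*$ give
\[
G_{l^*}\le\tfrac53g\quad\text{if }l^*<3J,\qquad
g\le\tfrac{10}3G_{l^*}\quad\text{if }l^*>0 .
\]
So $2^{l^*}(g+G_{l^*})^2$ is at most $Cg^2$ if $l^*=0$, at most $CGg$ if $0<l^*<3J$,
and at most $C2^{-3J}G^2\le CT^{-2}$ if $l^*=3J$. On the exceptional event it is at
most $CT^{10}$. Therefore
\begin{equation}
\label{Z2}
E[Z^2]\le C(g^2+Gg+T^{-2}).
\end{equation}

By \eqref{zeta}, this applies to $Z^{\rm na}$. Using $g\le T^2$ and integrating over
$\phi$ proves part~1 of the proposition.

For $Z^{\rm ad}$, the condition on $k$ holds whenever
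$\hat c(\phi,1/T)\ge c(\phi,1/T)$. Otherwise we use the bound $CT^{10}$. With
\eqref{probe} and Jensen's inequality, we find that $Z^{\rm ad}(\phi)$ has mean $g$ and
\begin{equation}
\label{Zad}
E[Z^{\rm ad}(\phi)^2]\le C(g^2+Tg+T^{-2}),\qquad
\text{cost}\le C\sqrt{T(1+S(\phi))}\,\log^2T .
\end{equation}

\subsection{Mean and variance on the tree}

We may regard the probes of all nodes as drawn in advance, since those of unvisited
nodes have no effect. Given the probes, $I$ is kept with probability $s_I$. Hence
$\hat m^{\rm ad}$ has conditional mean $m$.

Put $\mu(I)=\int_Ig\le1$. For $\phi\in I$, the sector
$\{te_{\phi'}:|t|\le T,\ \phi'\in I\}$ lies within distance $T|I|$ of the line
$\mathbb Re_\phi$. So \eqref{strip} gives $\mu(I)\le2c(\phi,T|I|)$. Apply this and
\eqref{probe} to $I$ and its ancestors. We get $a_I\ge\mu(I)/2$, except with
probability at most $(J+1)T^{-20}$. As always $a_I\ge1/T$,
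\begin{equation}
\label{inv}
E[1/a_I]\le\min\bigl(T,\ 3/\mu(I)\bigr).
\end{equation}

Given the probes, the sums of $\mu(I)/s_I$ over the kept nodes of depth $0,1,\dots,J$
form a martingale. Adding the variances of its increments and of the leaf averages, we
bound the conditional variance of $\hat m^{\rm ad}$ by
\[
\sum_{\text{nodes}}\mu(I)^2\Bigl(\frac1{s_I}-\frac1{s_{I^+}}\Bigr)
+\sum_{\text{leaves}}\frac{|I|}{s_Ir_I}\int_IE[Z^{\rm ad}(\phi)^2]\,d\phi .
\]
By construction, $1/s_I-1/s_{I^+}\le1/(\Lambda a_I)$ and
$\Lambda a_I\le s_Ir_I\le2\Lambda a_I$. By \eqref{inv}, the first sum has mean at most
$3(J+1)m/\Lambda$.

In the second sum we insert \eqref{Zad}. For the term $\int_Ig^2\le\mu(I)\sup_Ig$ we use
$E[1/a_I]\le3/\mu(I)$. For the two other terms we use $E[1/a_I]\le T$ and
$|I|\le\pi T^{-2}$. The mean of the second sum is thus at most
\[
\frac C\Lambda\Bigl(\sum_{\text{leaves}}|I|\sup_Ig+m+T^{-2}\Bigr).
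\]
Finally $\sum_{\text{leaves}}|I|\sup_Ig\le m+\pi T^{-2}\int|g'|$, and the variance bound
follows.

\subsection{Cost on the tree}

By \eqref{probe}, $E[\hat c_I]\le6T\int_IS+3/T$. Every node has length at least
$T^{-2}$, so
\[
E[a_I]\le E[\hat c_I]\le6T\int_I(1+S).
\]
By \eqref{stri}, the mean number of nodes kept at each depth is at most $C\Lambda T$.
One probe uses at most $C\sqrt T\log T$ observations. So the probes of the tree cost at
most $C\Lambda T^{3/2}\log^2T$.

By \eqref{Zad} and H\"older's inequality, the leaves cost at most
\[
C\Lambda T^{3/2}\log^2T\sum_{\text{leaves}}\frac1{|I|}\int_I(1+S)\int_I(1+S)^{1/2}
\le C\Lambda T^{3/2}\log^2T\int_0^\pi(1+S)^{3/2}.
\]
The last integral is bounded, again by \eqref{stri}. This proves the proposition.
\qed

\section{Proofs of the lower bounds}
\label{sec:9}

Noise can be added to ideal data, so we take $\eta=1$. An estimator with accuracy $\eps$
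gives a test of \eqref{test}. Such a test forces the laws of the data under the two
hypotheses to be at total variation distance at least $1/3$.

\subsection{Non-adaptive designs}

We hide a direction of squeezing, as is done for Gaussian tomography in
\cite{CMF,CGYZ}. Take the centered Gaussian states with covariances
$\operatorname{diag}(a_i,N)$, where $a_0=1/(4N)$ and $a_1=a_0(1-3\eps)^{-2}$. Rotate both
by one uniform random angle. They lie in $\mathcal E(N)$, and their purities
$1/(2\sqrt{a_iN})$ are $1$ and $1-3\eps$.

At angle $\alpha$ from the squeezed axis, the outcome is centered normal with variance
$v_i=a_i\cos^2\alpha+N\sin^2\alpha$. The Kullback--Leibler divergence of the second law
from the first is at most $(v_1/v_0-1)^2/4\le C\eps^2a_0/v_0$. In a non-adaptive design
each $\alpha$ is uniform, and $\frac1\pi\int_0^\pi(a_0/v_0)\,d\alpha=1/(2N)$. So the joint
laws of the rotation, the phases and the outcomes have divergence at most $Cn\eps^2/N$.
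Pinsker's inequality gives the lower bound of Theorem~\ref{theo:3}.

\subsection{Adaptive designs: the two hypotheses}

Put $\kappa=5\eps\le1/2$, $D=\lfloor N/(2\kappa)\rfloor$ and $L=100\log D$. We may assume
that $D$ exceeds any given absolute constant. Otherwise $N$ and $1/\eps$ are bounded, and
Theorem~\ref{theo:2} reduces to $n\ge1$. The symbol $o(1)$ refers to $D\to\infty$. We show
that no test exists if
\begin{equation}
\label{nsmall}
1\le n\le c_1\frac{D^{3/4}}{\kappa L^{9/4}},
\end{equation}
where $c_1$ is a small absolute constant. Since $1/\kappa\le D+1$, we then have $n\le D^2$.

Let $\theta\sim\CN(0,\Id)$ be a standard complex Gaussian vector in $\mathbb C^D$. Put
$f=\sqrt{\kappa/D}\sum_{k=1}^D\theta_kh_k$ and
\[
\rho_0=\frac{|h_0+f\rangle\langle h_0+f|}{1+\|f\|^2},\qquad
\rho_1=\frac{|h_0\rangle\langle h_0|+|f\rangle\langle f|}{1+\|f\|^2}.
\]
With probability $1-o(1)$ we have $\kappa/2\le\|f\|^2\le2\kappa$. Both states then have mean
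photon number at most $2\kappa D\le N$. The first is pure, and
$1-\mathcal P(\rho_1)=2\|f\|^2/(1+\|f\|^2)^2\ge3\eps$.

Write
\[
\mathbf h_\phi(x)=(e^{ik\phi}h_k(x))_{1\le k\le D},\qquad
f_\phi(x)=\sqrt{\kappa/D}\;\mathbf h_\phi(x)^*\theta .
\]
At phase $\phi$, the outcome has density
\begin{equation}
\label{dens}
E_\varsigma|\varsigma h_0(x)+f_\phi(x)|^2\big/(1+\|f\|^2),
\end{equation}
where $\varsigma=1$ for $\rho_0$, and $\varsigma$ is a uniform sign for $\rho_1$.

A unit vector $\psi$ in the span of $h_1,\dots,h_D$ satisfies
$|\psi(x)|^2\le\|\psi\|\|\psi'\|\le\sqrt{2D+1}$. Hence
$\|\mathbf h_\phi(x)\|^2\le2\sqrt D$. The function
$\nu(x)=E|f_\phi(x)|^2$ does not depend on $\phi$, is at most $1$, and has integral $\kappa$.

\subsection{Simulation from Gaussian queries}

We simulate the data from noisy linear observations of $\theta$. Lee and Wadhwa \cite{LW}
use a reduction of this kind near the maximally mixed state, where the density is affine in
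the parameter. Here it is quadratic in $\theta$ and may vanish, so we need a different
simulation, with a random noise level.

Let $q(x)=8(h_0(x)^2+L\nu(x))\le16L$ and $A=\int q\le16L$. A \emph{query} at phase $\phi$
draws $(x,s)$ uniformly from $\{0<s<q(x)\}$, independently of everything else. It sets
$\tau=(L/s)\,\mathbb I(s>e^{-L})$ and returns $(x,s,y)$, where
\[
y=\sqrt\tau f_\phi(x)+\xi=z^*\theta+\xi,\qquad
z=\sqrt{\tau\kappa/D}\;\mathbf h_\phi(x),
\]
and $\xi\sim\CN(0,1)$ is fresh. The query is \emph{central} if $|x|\le\sqrt L$. Put
$\bar h_0(x)=h_0(x)\mathbb I(|x|\le\sqrt L)$.

Simulator $i\in\{0,1\}$ draws a fresh $\varsigma$ for each query, as in \eqref{dens} for
$\rho_i$. It \emph{accepts} the query if
\[
\tau>0\quad\text{and}\quad|\varsigma\bar h_0(x)+y/\sqrt\tau|^2>s .
\]
When the design requests a phase, the simulator makes queries at that phase until one is
accepted, and hands over its $x$. It reports a failure if it needs more than
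$n'=\lceil400An\rceil$ queries in all.

\begin{lm}
\label{lm:sim}
The law of the output of simulator $i$ is within $0.01+o(1)$, in total variation, of the
law of the $n$ observations of $\rho_i$. Both laws are averaged over $\theta$.
\end{lm}

\begin{proof}
Fix $\theta,\phi,\varsigma$ and put $r(x)=|\varsigma\bar h_0(x)+f_\phi(x)|^2$. A query is
accepted at $x$ with sub-probability density $F(x)/A$, where
\[
F(x)=\int_{e^{-L}<s<q(x)}\Pr\bigl(|\sqrt{r(x)}+\sqrt{s/L}\,\xi|^2>s\bigr)\,ds .
\]
By scaling, the integral of this probability over $0<s<4r$ equals $\beta r$, where
\[
\beta=\int_0^4\Pr\bigl(|1+\sqrt{s/L}\,\xi|^2>s\bigr)ds\in[1/2,4].
\]
For $s\ge4r$ the probability is at most $\Pr(|\xi|^2>L/4)=e^{-L/4}$. So if $4r\le q$, then
$|F-\beta r|\le\min(e^{-L},q)+qe^{-L/4}$. If $4r>q$, then $|F-\beta r|\le4r$, and
necessarily $|f_\phi|^2>L\nu$. With $f^\sharp(x)=\sup_\phi|f_\phi(x)|^2$ we obtain, for all
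$\phi$ and $\varsigma$,
\[
\int|F-\beta r|\le\int\min(e^{-L},q)+Ae^{-L/4}
+8\int(h_0^2+f^\sharp)\,\mathbb I(f^\sharp>L\nu).
\]
Split the first integral at $|x|=e^{L/3}$ and use $\int x^2q\le CLD$. This bounds it by
$CLDe^{-2L/3}$.

For the last integral, note that $\phi\mapsto f_\phi(x)$ is a trigonometric polynomial of
degree at most $D$. By Bernstein's inequality, its maximum modulus is at most twice its
maximum over $7D$ equally spaced points of $[0,2\pi]$. Hence
$\Pr(f^\sharp(x)>L\nu(x))\le7De^{-L/4}$. Also $f^\sharp\le\nu\|\theta\|^2$. By the
Cauchy--Schwarz inequality, the last integral has mean at most
$CD^{3/2}e^{-L/8}=CD^{-11}$.

Replacing $\bar h_0$ by $h_0$ changes $r$ by at most $2e^{-L/2}(1+\|f\|)$ in $\mathbb L_1$.
Thus, with probability $1-o(1)$ over $\theta$, and for all $\phi$ at once, $E_\varsigma F$ is
within $D^{-3}$ in $\mathbb L_1$ of $\beta(1+\|f\|^2)$ times the density \eqref{dens}.

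For such $\theta$, each accepted point has the right law up to $CD^{-3}$ in total variation,
and $nD^{-3}=o(1)$. Each query is accepted with probability at least $1/(4A)$. By Markov's
inequality, a failure has probability at most $0.01$.
\end{proof}

\subsection{A common reference experiment}

Fix any adaptive rule for choosing the phases of $n'$ queries, and let $\mathbb P$ be the law
of the answers, averaged over $\theta$. Define $\mathbb Q$ in the same way, except that
central queries return a fresh $y\sim\CN(0,1+\|z\|^2)$.

Let $\Pi_\phi=\int_{|x|\le\sqrt L}\mathbf h_\phi\mathbf h_\phi^*\,dx$. Then
$0\preceq\Pi_\phi\preceq\Id$ and $\Tr\Pi_\phi\le\Delta:=4\sqrt{LD}$. We have
$\int_0^{q(x)}\tau\,ds\le2L^2$. So, given $\theta$, the past and the chosen phase,
\begin{equation}
\label{info}
E[zz^*]\preceq\lambda\,\Id,\qquad
E[zz^*\,\mathbb I(\text{central})]\preceq\lambda\Pi_\phi,\qquad
\lambda:=\frac{2L^2\kappa}{AD}.
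\end{equation}

\begin{lm}
\label{lm:KL}
$\KL(\mathbb P\|\mathbb Q)\le Cn'\lambda\,(n'\lambda\Delta+\log D)$.
\end{lm}

\begin{proof}
We condition on any auxiliary randomization. All expectations are under $\mathbb P$.

The choice of a query depends only on earlier answers. So after $t$ queries the posterior law
of $\theta$ is Gaussian. Under $\mathbb P$ it is $\CN(\hat\theta_t,\Sigma_t)$, with
$\Sigma_t^{-1}=\Id+\sum_{i\le t}z_iz_i^*$. Under $\mathbb Q$ it is
$\CN(\hat\theta'_t,\Sigma'_t)$, computed from the non-central queries only. Thus
$\Sigma_t\preceq\Sigma'_t\preceq\Id$.

Under $\mathbb P$ the next answer has law $\CN(z^*\hat\theta_t,1+z^*\Sigma_tz)$. Under
$\mathbb Q$ it has law $\CN(0,1+\|z\|^2)$ if the query is central, and
$\CN(z^*\hat\theta'_t,1+z^*\Sigma'_tz)$ otherwise. For $1\le v\le v'$,
\begin{equation}
\label{klg}
\KL\bigl(\CN(a,v)\|\CN(a',v')\bigr)\le|a-a'|^2+v'-v .
\end{equation}
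The chain rule and \eqref{info} give
$\KL(\mathbb P\|\mathbb Q)\le\lambda\sum_{t<n'}(u_t+u'_t)$, where
\begin{align*}
u_t&=E\Bigl[\sup_\phi\bigl\{\hat\theta_t^*\Pi_\phi\hat\theta_t
      +\Tr\Pi_\phi(\Id-\Sigma_t)\bigr\}\Bigr],\\
u'_t&=E\bigl[\|\hat\theta_t-\hat\theta'_t\|^2+\Tr(\Sigma'_t-\Sigma_t)\bigr].
\end{align*}

\emph{Bound on $u_t$.} Fix $\phi$. Write $\Pi=\Pi_\phi$ and $\Xi_t=\Id-\Sigma_t$, so that
\[
\Xi_{t+1}-\Xi_t=\frac{\Sigma_tzz^*\Sigma_t}{1+z^*\Sigma_tz}.
\]
The increments of $\Tr\Pi\Xi_t$ lie in $[0,1]$. By \eqref{info}, their conditional means are
at most $\lambda\Delta$. As $e^x\le1+2x$ on $[0,1]$,
\begin{equation}
\label{exp1}
E\exp(\Tr\Pi\Xi_t)\le e^{2t\lambda\Delta}.
\end{equation}
Given the past and $z$, the increment $\hat\theta_{t+1}-\hat\theta_t$ has law
$\CN(0,\Xi_{t+1}-\Xi_t)$. So $\exp(2\operatorname{Re}b^*\hat\theta_t-b^*\Xi_tb)$ has mean one
for every $b\in\mathbb C^D$. We integrate over $b\sim\CN(0,\Pi)$, which is the method of
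mixtures \cite{PKL}. With $\Omega=\Pi^{1/2}\Xi_t\Pi^{1/2}$, the integral equals
\[
\det(\Id+\Omega)^{-1}
\exp\bigl(\hat\theta_t^*\Pi^{1/2}(\Id+\Omega)^{-1}\Pi^{1/2}\hat\theta_t\bigr).
\]
Since $0\preceq\Omega\preceq\Id$, we obtain
\begin{equation}
\label{exp2}
E\exp\bigl(\tfrac12\hat\theta_t^*\Pi\hat\theta_t-\Tr\Pi\Xi_t\bigr)\le1 .
\end{equation}

Now take a grid of phases with step $D^{-2}$, and apply the inequality
$E\max_iX_i\le\log\sum_iE[e^{X_i}]$ to \eqref{exp1} and \eqref{exp2}. The maximum over the
grid of the quantity in $u_t$ has mean at most $C(t\lambda\Delta+\log D)$. We have
$\|\Pi_\phi-\Pi_{\phi'}\|\le2D|\phi-\phi'|$ and $E[\|\hat\theta_t\|^2+\Tr\Xi_t]\le2D$, so
passing to all phases adds at most $4$. Hence
\[
u_t\le C(t\lambda\Delta+\log D).
\]
The same grid, with
$E\exp(\frac12\theta^*\Pi\theta)=\det(\Id-\Pi/2)^{-1}\le e^\Delta$, gives
\begin{equation}
\label{supth}
E\Bigl[\sup_\phi\theta^*\Pi_\phi\theta\Bigr]\le C(\Delta+\log D)\le C\Delta .
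\end{equation}

\emph{Bound on $u'_t$.} We pass from $\Sigma'_t$ to $\Sigma_t$ by adding the central queries
one at a time. Each lowers the trace by at most $\|z\|^2$. Hence
$E\Tr(\Sigma'_t-\Sigma_t)\le t\lambda\Delta$.

Since $\Sigma'_t\preceq\Id$, the quantity $\|\hat\theta_t-\hat\theta'_t\|^2$ is at most the
divergence of the first posterior from the second. By the chain rule, the mean of this
divergence is at most the divergence between the two joint laws of $\theta$ and the first $t$
answers. Given $\theta$, these laws differ only at central queries. So \eqref{klg},
\eqref{info} and \eqref{supth} yield
\[
E\|\hat\theta_t-\hat\theta'_t\|^2\le\sum_{i\le t}
E\bigl[\mathbb I(i\text{ central})(|z_i^*\theta|^2+\|z_i\|^2)\bigr]\le Ct\lambda\Delta .
\]
Thus $u'_t\le Ct\lambda\Delta$. Summing over $t$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:2}}

Under \eqref{nsmall} we have $n'\lambda\le CnL^2\kappa/D\le Cc_1(LD)^{-1/4}$. Each simulator,
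together with the design, is an adaptive rule for choosing the queries. For both of them,
Lemma~\ref{lm:KL} gives $\KL(\mathbb P\|\mathbb Q)\le Cc_1^2+o(1)$. For $c_1$ small and $D$
large, Pinsker's inequality shows that $\mathbb P$ and $\mathbb Q$ are within $0.01$ in total
variation.

In the reference experiment, the outputs of the two simulators have the same law. Indeed, the
sign $\varsigma$ plays no role in a non-central query. In a central query $y$ is fresh and
symmetric, so the probability of acceptance does not depend on $\varsigma$.

By Lemma~\ref{lm:sim}, the laws of the observations of $\rho_0$ and of $\rho_1$, averaged over
$\theta$, are therefore within $0.04+o(1)$. A test of \eqref{test} would put them at distance
at least $1/3-o(1)$. So no test exists under \eqref{nsmall}. Since $\kappa=5\eps$ and $D$ is of
order $N/\eps$, the theorem follows. \qed

\end{document}
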